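# Negative Sampling and Log Odds Correction without Moment or Scaling Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Log odds correction fits a binary response model after most negative instances have been discarded. Its existing limit theory for rare events requires i.i.d. features with exponential moments, an intercept that alone accounts for the rarity, and a moment condition on the sampling probabilities. We remove these requirements. Under two conditions on the full data alone, the corrected estimator is asymptotically normal for every sampling rule, adaptive or not, whose share of the information has a positive definite limit. For logistic regression the two conditions are also necessary: they hold exactly when the full data maximum likelihood estimator is regular and asymptotically normal. In this generality, the number of negative instances needed is set by the total variance of the labels, which can be far below the number $N_1$ of positive instances. For features with polynomial tails of index $\nu>2$, asymptotic normality holds if and only if $N_1\gg N^{1/(\nu+1)}$. In that case $o(N_1)$ negative instances give full efficiency, while uniform sampling at any vanishing rate retains a vanishing share of the information.

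## 1 Introduction

In click prediction, fraud detection and the study of rare diseases, almost all labels are negative. A standard way to save storage and training time is to keep every positive instance and a small random part of the negative ones. The resulting bias can be removed by adding a known offset to the log odds. This device underlies local case-control sampling (Fithian and Hastie, 2014), local uncertainty sampling (Han et al., 2020) and the sampled conditional likelihood (Wang and Kim, 2022).

Building on Wang (2020), Wang, Zhang and Wang (2021), henceforth WZW, developed the theory of this correction for rare events. They take log odds $\alpha+f(x;\beta)$ with i.i.d. features, fixed $\beta$ and $\alpha\to-\infty$. They show that the corrected estimator is asymptotically normal at rate $N_1^{-1/2}$ and has the smallest variance in a class of estimators. Their conditions require $E e^{f}<\infty$, which fails for the $t_3$ features in their own simulations. They also point out that their regime excludes features that turn a rare event into a likely one, and they leave that case open.

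Later work has similar restrictions. Wang et al. (2026) treat sparse models of growing dimension with the same diverging intercept and moment conditions. Chen et al. (2025) study a different estimator for uniform sampling on a compact feature space. For the full data logistic estimator with arbitrary features, sufficient conditions of Lindeberg type go back to Hjort and Pollard (1993, Section 5), whose normalization we use.

We ask exactly when log odds correction is valid. Our contributions are the following.

- We prove asymptotic normality for arbitrary arrays of features and parameters, for nonlinear models, and for sampling probabilities that depend on the past. The probabilities need no lower bound and no moment condition. Theorems 4 and 8 of WZW are special cases.
- We prove that our assumptions are necessary for logistic regression. To our knowledge this converse is new even without subsampling.
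- We find the order of the number of negative instances required for a given efficiency, with the exact constant in the regime of WZW.
- We obtain sharp thresholds for log-concave features with arbitrary parameters and for features with polynomial tails. In the second case the main qualitative conclusions of the light-tailed theory fail.

Section 2 gives the setup, and Section 3 contains the main theorem and its converse. Section 4 studies the sample size and the two feature classes. Section 5 addresses implementation, and Section 6 concludes. All proofs follow the main text.

## 2 Problem setup and assumptions

Let $y_1,\dots,y_N$ be independent binary labels with
$$\Pr(y_i=1)=\sigma\{g(x_i;\theta^*)\},\qquad g(x;\theta)=\alpha+f(x;\beta),\qquad \sigma(t)=\frac1{1+e^{-t}}.$$
The parameter $\theta=(\alpha,\beta^T)^T$ has fixed dimension $d$, and $f$ is continuously differentiable in $\beta$. Logistic regression is the case $f=x^T\beta$. The features are nonrandom, and both they and $\theta^*$ may depend on $N$ in any way.

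Random features are handled by conditioning on them. By passing to subsequences, it then suffices that the limits in our hypotheses hold in probability.

Write $g_i=g(x_i;\theta^*)$, $p_i=\sigma(g_i)$, $q_i=1-p_i$ and $w_i=p_iq_i$. Let $\dot g$ be the gradient in $\theta$, let $v^{\otimes2}=vv^T$, and put
$$N_1=\sum_i y_i,\qquad W=\sum_i w_i,\qquad J=\sum_i w_i\,\dot g^{\otimes2}(x_i;\theta^*).$$
We call $W$ the total label variance. The full data information $J$ is assumed positive definite.

### 2.1 Conditions on the full data

For $u\in\mathbb R^d$ let $\theta_u=\theta^*+J^{-1/2}u$, and let $p_i(u),q_i(u),w_i(u)$ be the values at $\theta_u$. Define
$$z_i(u)=J^{-1/2}\dot g(x_i;\theta_u),\qquad z_i=z_i(0),\qquad \psi_i(u)=\sqrt{w_i(u)}\,z_i(u).$$
Then $\sum_iw_iz_i^{\otimes2}=I$.

**Assumption 1.** For every $\epsilon>0$, $\ \sum_i w_i\|z_i\|^2\,1(\|z_i\|>\epsilon)\to0$.

**Assumption 2.** For every $C>0$, $\ \sum_i\sup_{\|u\|\le C}\|\psi_i(u)-\psi_i(0)\|^2\to0$.

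Assumption 1 says that the information is not carried by a few labels. Assumption 2 says that it is stable within a few standard errors of $\theta^*$. It is a quadratic mean condition of the kind used by Ibragimov and Has'minskii (1981).

### 2.2 Adaptive negative sampling

Let $\delta_i$ indicate that instance $i$ is kept. Let $\mathcal F_i$ be generated by $(y_j,\delta_j)_{j\le i}$ and by any independent outside randomness, such as a pilot sample. A *sampling rule* is a sequence of $\mathcal F_{i-1}$-measurable probabilities $\pi_i\in(0,1]$.

> **Algorithm 1 (negative sampling).** For $i=1,\dots,N$, compute $\pi_i$. Keep the instance if $y_i=1$. If $y_i=0$, keep it with probability $\pi_i$, using a fresh random number. Store $l_i=-\log\pi_i$ with every kept instance.

Let $n_0$ be the number of negative instances kept. Given $\mathcal F_{i-1}$, instance $i$ is kept with probability $m_i=p_i+q_i\pi_i$, and a kept instance is positive with probability $p_i/m_i=\sigma(g_i+l_i)$. Up to a constant, the corrected log-likelihood of WZW is
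$$\ell(\theta)=\sum_i\delta_i\Big[y_i\{g(x_i;\theta)+l_i\}-\log\{1+e^{g(x_i;\theta)+l_i}\}\Big].$$
The share of the information that it retains is
$$\Gamma_N=\sum_i\gamma_iw_iz_i^{\otimes2},\qquad \gamma_i=\pi_i/m_i\in(0,1].$$
Our only requirement on the rule is
$$\Gamma_N\to\Gamma\ \text{ in probability, with $\Gamma$ nonrandom and positive definite.}\tag{1}$$

## 3 Log odds correction is valid whenever full data estimation is

### 3.1 Asymptotic distribution of the corrected estimator

**Theorem 1.** *Under Assumptions 1 and 2, every sampling rule satisfying (1) gives*
$$\ell(\theta_u)-\ell(\theta^*)=u^TS-\tfrac12u^T\Gamma u+o_P(1)\tag{2}$$
*uniformly on bounded sets, where $S\to\mathbb N(0,\Gamma)$ in distribution.*

*There are $C_N\to\infty$ such that any maximizer $\hat\theta$ of $\ell$ over $\{\theta_u:\|u\|\le C_N\}$ satisfies, for every fixed $h\in\mathbb R^d$,*
$$J^{1/2}(\hat\theta-\theta_h)\longrightarrow\mathbb N(0,\Gamma^{-1})\quad\text{in distribution when the labels follow }\theta_h.\tag{3}$$
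*Moreover, $J^{-1/2}\hat\Lambda J^{-1/2}\to\Gamma$ in probability, where*
$$\hat\Lambda=\sum_i\delta_i\,\sigma'\{g(x_i;\hat\theta)+l_i\}\,\dot g^{\otimes2}(x_i;\hat\theta).$$
*For logistic regression, $\hat\theta$ is the unique global maximizer of $\ell$ with probability tending to one.*

The case $h=0$ is asymptotic normality at the true parameter. The other values of $h$, with the rule and the outside randomness held fixed, say that the estimator is regular. The statement about $\hat\Lambda$ shows that the usual Wald regions are valid without knowing the rate of convergence.

**Remark 1.** For nonlinear $f$ the theorem concerns a local maximizer, or a global one known to satisfy $J^{1/2}(\hat\theta-\theta^*)=O_P(1)$. Neither our assumptions nor those of WZW give global identifiability, as $f=x\sin\beta$ shows.

The known result follows under weaker conditions than before.

**Corollary 1.** *Let the features be i.i.d. from a fixed law, with $\beta^*$ fixed, $\alpha^*\to-\infty$ and $Ne^{\alpha^*}\to\infty$. Assume that $E(e^f\dot g^{\otimes2})$ is positive definite at $\beta^*$ and that*
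$$E\sup_{\beta\in U}e^{f(x;\beta)}\|\dot g(x;\theta)\|^2<\infty\tag{4}$$
*for a neighborhood $U$ of $\beta^*$. Let $\pi_i=\pi_N(x_i)$, where the function $\pi_N$ is independent of the data and $e^{\alpha^*}/\pi_N(x)\to c/\varphi(x)<\infty$ in probability for almost every $x$. Then*
$$\sqrt{N_1}(\hat\theta-\theta^*)\to\mathbb N\big(0,\,E(e^f)\Lambda^{-1}\big),\qquad \Lambda=E\Big\{\frac{e^f\dot g^{\otimes2}}{1+ce^f/\varphi}\Big\}.$$

This is the conclusion of Theorems 4 and 8 of WZW, where $\varphi>0$ is the limiting sampling function. Their conditions imply (4), as shown in Section S.2. Their second and third derivatives and their moment condition on $1/\varphi$ are not needed.

Their optimality theorem also has a general counterpart. Let $Q_h$ be the law under which instance $i$ is kept with conditional probability $m_i$ and the kept labels follow the corrected model at $\theta_h$.

**Corollary 2.** *In the setting of Theorem 1, suppose an estimator $T$ is such that $J^{1/2}(T-\theta_h)$ has the same limit law under $Q_h$ for every $h$. Then that law is $\mathbb N(0,\Gamma^{-1})$ convolved with another distribution. The estimator $\hat\theta$ belongs to this class and attains the bound.*

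Like the proof of Theorem 6 of WZW, this comparison treats the selection as given. It does not cover estimators that draw extra information from the selection pattern.

### 3.2 The assumptions are necessary

Let $\hat\theta_{\rm f}$ be the full data maximum likelihood estimator (MLE).

**Theorem 2.** *For logistic regression the following are equivalent.*

*(a) Assumptions 1 and 2 hold.*

*(b) The maximizer of $\ell$ satisfies (3) for every $h$ and every rule satisfying (1).*

*(c) For every $h$, $\ J^{1/2}(\hat\theta_{\rm f}-\theta_h)\to\mathbb N(0,I)$ in distribution under $\theta_h$.*

*(d) For every $C$, $\ \sum_i\|z_i\|^4\sup_{\|u\|\le C}w_i(u)\to0$.*

*In (b) and (c), convergence includes existence with probability tending to one.*

Thus the hypotheses of Theorem 1 cannot be weakened for logistic regression.

**Remark 2.** Condition (d) holds if $\max_i\|z_i\|\to0$. For bounded features it is therefore enough that the smallest eigenvalue of $J$ diverges, whatever $\theta^*$ does. This covers the scenario left open by WZW, in which a rare exposure with a large coefficient makes the event likely.

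## 4 How many negative instances are needed

### 4.1 The total label variance sets the sample size

Let $\tilde p_i\in(0,1)$ be $\mathcal F_{i-1}$-measurable pilot values of $p_i$. For a nonrandom $K=K_N$ with $K/(1+K)\to\gamma\in(0,1]$, consider
$$\pi_i=\frac{K\tilde p_i}{1+K\tilde p_i}.\tag{5}$$
With an exact pilot, every instance retains the same share $K/(1+K)$ of its information. Fixing this share is the design principle of Han et al. (2020), applied here with all positive instances kept. We measure the pilot error by $\mathcal E=\sum_i(\sqrt{\tilde p_i}-\sqrt{p_i})^2$.

**Assumption 3.** There are nonrandom $R_N\ge1$ such that $\mathcal E=O_P(R_N)$ and
$$\sum_iw_i\|z_i\|^2\,1(R_N\|z_i\|^2>\epsilon)\to0\quad\text{for every }\epsilon>0.\tag{6}$$

When $\mathcal E=O_P(1)$, this is just Assumption 1.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) Under Assumption 3, rule (5) satisfies (1) with $\Gamma=\gamma I$. Hence $J^{1/2}(\hat\theta-\theta^*)\to\mathbb N(0,I/\gamma)$. In addition,*
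$$n_0=\sum_i\frac{Kw_i}{1+Kp_i}+o_P(KW)\le\{1+o_P(1)\}KW.$$

*(b) Every rule satisfying (1) with $\Gamma\ge\gamma I$, where $0<\gamma<1$, has*
$$n_0\ge\{1-o_P(1)\}\,\frac{\gamma W}{1-\gamma W/\sum_ip_i}.$$

For fixed $\gamma<1$ both bounds have order $W$. They agree asymptotically when $W\sim\sum_ip_i$, as in Corollary 1. So $N_1$ is the right scale in the light-tailed theory because there it is equivalent to $W$.

### 4.2 Log-concave and heavy-tailed features

Consider logistic regression with i.i.d. features having density $\mu$ on $\mathbb R^k$, where $k=d-1$. Put $\omega=EW$. We treat two cases.

- **(A)** The density $\mu$ is log-concave. Both $\mu$ and $\theta^*$ may depend on $N$ arbitrarily.
- **(B)** The density $\mu$ and the slope $\beta^*\ne0$ are fixed, and $\alpha^*\to-\infty$. For some $\nu>2$, $\ t^{k+\nu}\mu(tx)\to\mu_\infty(x)$ as $t\to\infty$, locally uniformly in $x\ne0$, where $\mu_\infty$ is positive and continuous.

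Case (A) includes Gaussian features with diverging slopes and exponential features with $Ee^f=\infty$. Case (B) includes the multivariate $t_\nu$ distributions.

**Theorem 4.** *Assume (A) or (B). If $\omega\to\infty$, then $W/\omega\to1$, and Assumptions 1 and 2 hold, all in probability. So does (6) for every $R_N=o(\omega)$.*

*If $\omega$ is bounded along a subsequence, then along it, with probability bounded away from zero, neither the full nor the corrected likelihood has a unique maximizer.*

*In case (B), $\omega\sim\nu\,EN_1/|\alpha^*|$, and $\omega\to\infty$ if and only if $EN_1/N^{1/(\nu+1)}\to\infty$. When this holds:*

*(i) Under Assumption 3, rule (5) with fixed $K$ has efficiency $K/(1+K)$ and*
$$n_0=\{1+o_P(1)\}\,\frac{\nu\log(1+K)}{|\alpha^*|}\,N_1 .$$
*With $K\to\infty$ and $K=o(|\alpha^*|)$, it is fully efficient and $n_0=o_P(N_1)$.*

*(ii) Uniform sampling at any rate $\rho\to0$ has $\Gamma_N\to0$ in probability.*

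Both statements reverse the light-tailed picture. In the regime of WZW, reducing the negatives to the level of the positives always loses information, while uniform sampling loses none if $\rho N\gg N_1$.

**Remark 3.** The rate $N_1^{-1/2}$ also fails in case (B). Take coordinates with $\beta^*=(1,0,\dots,0)^T$ and put $a=|\alpha^*|$. The proof shows that under (i) the errors in the intercept, the first slope and the other slopes have exact orders $(a^3/N_1)^{1/2}$, $(a/N_1)^{1/2}$ and $(aN_1)^{-1/2}$.

## 5 Practical implementation

### 5.1 Obtaining a pilot

The usual pilot is fitted to $\tilde n$ instances drawn uniformly from each class. This can fail in case (B). There $\Pr(y=1)\asymp a^{-\nu}$, and an instance of either class lies on the wrong side of the hyperplane $x^T\beta^*=a/2$ with probability $O(a^{-\nu})$. If $\tilde n=o(N/EN_1)$, the pilot sample is therefore separable with probability tending to one.

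Instead, we let the kept instances supply the pilot, following the suggestion of Fithian and Hastie (2014) to reuse earlier fits. Let $\ell_i$ be the sum of the first $i$ terms of $\ell$.

> **Algorithm 2 (logistic regression).** Before instance $i$, let $\tilde\theta_i$ be the mean of the log-concave density proportional to
> $$\exp\{\ell_{i-1}(\theta)/2-\|\theta\|^2/(2N^2)\}.$$
> Run Algorithm 1 with rule (5) and $\tilde p_i=\sigma\{g(x_i;\tilde\theta_i)\}$. At the end, maximize $\ell$.

The algorithm makes one pass in any fixed order. The pilot changes only when an instance is kept.

### 5.2 Asymptotic distribution of the practical estimator

**Theorem 5.** *Consider logistic regression with $\|\theta^*\|=O(N)$ and with $\sum_i\|x_i\|^2$ bounded by a power of $N$. If Assumption 2 holds and (6) holds with $R_N=\log N$, then Algorithm 2 satisfies the conclusions of Theorem 3(a).*

*In particular, in case (B) it satisfies Theorem 4(i) whenever $\omega/\log N\to\infty$.*

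The pilot bound behind this theorem combines known tools: tempered posteriors (Zhang, 2006), a Gaussian comparison (Kakade and Ng, 2005), and Grünbaum's inequality.

## 6 Conclusions and limitations

For logistic regression, log odds correction is valid under every rule satisfying (1) exactly when the full data MLE is regular and asymptotically normal. The number of negative instances required has the order of the total label variance, which can be negligible relative to $N_1$.

Several limitations remain. The model is correctly specified and has fixed dimension. For nonlinear models our results are local, and we prove no converse. Theorem 3(b) concerns the corrected estimator, not all estimators. Algorithm 2 needs a logarithmic margin over the necessary condition, and we analyze it with exact posterior means. We report no numerical experiments.

---

# Proofs

We write $E_{i-1}$ for expectation given $\mathcal F_{i-1}$. Put
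$$r_i=p_i/m_i,\qquad \xi_i=\delta_i(y_i-r_i),\qquad \phi_i(u)=\sigma'\{g(x_i;\theta_u)+l_i\},\qquad\phi_i=\phi_i(0).$$
Direct calculation gives
$$E_{i-1}\xi_i=0,\qquad E_{i-1}\xi_i^2=E_{i-1}(\delta_i\phi_i)=E_{i-1}\{\xi_i(y_i-p_i)\}=\gamma_iw_i\le w_i.\tag{S.1}$$
The corrected and full data scores are $S=\sum_i\xi_iz_i$ and $S_{\rm f}=\sum_i(y_i-p_i)z_i$. We often use $\sigma'(t)\le e^{-|t|}$ and $|(\log\sigma')'|\le1$.

## S.1 Proof of Theorem 1 and Corollary 2

Fix $C\ge1$. All suprema are over $\|u\|\le C$. Let
$$L(u)=\ell(\theta_u)-\ell(\theta^*),\qquad G(u)=\sum_i\delta_i\phi_i(u)z_i(u)^{\otimes2},$$
$$\Delta_i=\sup\|\psi_i(u)-\psi_i(0)\|,\qquad b_i=\|z_i\|+\Delta_i/\sqrt{w_i}.$$
Then $\sup\|\psi_i(u)\|\le\sqrt{w_i}\,b_i$, and
$$b_i1(b_i>\epsilon)\le2\|z_i\|1(\|z_i\|>\epsilon/2)+2\Delta_i/\sqrt{w_i}.$$
The assumptions therefore give $\sum_iw_ib_i^21(b_i>\epsilon)\to0$ for each $\epsilon$. If $\epsilon_N\to0$ slowly enough, the nonrandom set $\mathcal B=\{i:b_i>\epsilon_N\}$ satisfies
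$$\sum_{i\in\mathcal B}w_i(1+b_i^2)\to0.\tag{S.2}$$
The gradients of $\sqrt{p_i(u)}$, $\sqrt{q_i(u)}$ and $\sqrt{w_i(u)}$ have norm at most $\|\psi_i(u)\|/2$. On the ball, each of these functions therefore differs from its value at $0$ by at most
$$C\sqrt{w_i}\,b_i/2.\tag{S.3}$$

**Step 1: instances in $\mathcal B$ are negligible.** Let $s_i=\sup p_i(u)$ if $p_i\le1/2$, and $s_i=\sup q_i(u)$ otherwise. By (S.3), $\sqrt{s_i}\le\sqrt{2w_i}+C\sqrt{w_i}\,b_i/2$, so $\sum_{\mathcal B}s_i\to0$. Hence eventually $s_i\le1/2$ on $\mathcal B$, and with probability tending to one $y_i=1(p_i>1/2)$ for all $i\in\mathcal B$.

On this event the $i$th term of $\ell(\theta_u)$ is $-\delta_i\log\{1+\kappa_i(u)\}$. Here $\kappa_i(u)=p_i(u)/\{q_i(u)\pi_i\}$ if $p_i\le1/2$, and $\kappa_i(u)$ is the reciprocal of this ratio otherwise. The variable $D_i=y_i+(1-y_i)\delta_i/\pi_i$ has mean one, and on the event
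$$\delta_i\phi_i(u)\le\delta_i\kappa_i(u)\le4D_iw_i(u)\le4D_is_i .$$
So $\mathcal B$ contributes at most $4\sum_{\mathcal B}D_is_i$ to $\sup|L|$ and at most $4\sum_{\mathcal B}D_iw_ib_i^2$ to $\sup\|G\|$. Both are $o_P(1)$ by Markov's inequality, however small the $\pi_i$ are.

By (S.1) and (S.2), the contributions of $\mathcal B$ to $S$, $S_{\rm f}$ and $\Gamma_N$ are also $o_P(1)$. From now on we omit $\mathcal B$ from all sums.

**Step 2: expansion of the remaining terms.** Here (S.3) gives $|\sqrt{w_i(u)/w_i}-1|\le C\epsilon_N/2$. Since $z_i(u)=\psi_i(u)/\sqrt{w_i(u)}$, once $C\epsilon_N\le1$ we have
$$\sup\|z_i(u)-z_i\|\le e_i:=2\Delta_i/\sqrt{w_i}+C\epsilon_N\|z_i\|.$$
These numbers satisfy $\max_ie_i\le2\epsilon_N$ and $\sum_iw_ie_i^2\to0$.

Let $t_i(u)=g(x_i;\theta_u)-g_i$. Then $|t_i(u)-u^Tz_i|\le Ce_i$ and $|t_i(u)|\le3C\epsilon_N$. Taylor's theorem gives, uniformly in $u$,
$$L(u)=u^TS+V(u)-\tfrac12\{1+o(1)\}\sum_i\delta_i\phi_it_i(u)^2,\qquad V(u)=\sum_i\xi_i\{t_i(u)-u^Tz_i\}.$$

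By (S.1), $\sum_i\delta_i\phi_iz_i^{\otimes2}-\Gamma_N$ is a sum of martingale differences with second moment at most $\sum_iw_i\|z_i\|^4\le d\epsilon_N^2$. Also $E\sum_i\delta_i\phi_ie_i^2\to0$, and $\phi_i(u)/\phi_i\to1$ uniformly. By (1) and the Cauchy–Schwarz inequality,
$$\sum_i\delta_i\phi_it_i(u)^2=u^T\Gamma u+o_P(1),\qquad G(u)=\Gamma+o_P(1),\tag{S.4}$$
uniformly in $u$.

Since $V(0)=0$, Morrey's inequality bounds $\sup|V|^{d+1}$ by a constant times $\int_{\|u\|\le C}\|\nabla V(u)\|^{d+1}du$. We have $\nabla V(u)=\sum_i\xi_i\{z_i(u)-z_i\}$ with $|\xi_i|\le1$. Rosenthal's martingale inequality (Hall and Heyde, 1980, Theorem 2.12) and (S.1) give
$$E\|\nabla V(u)\|^{d+1}\le c_d\Big\{\Big(\sum_iw_ie_i^2\Big)^{(d+1)/2}+\sum_iw_ie_i^{d+1}\Big\}\to0.$$
The bound does not depend on $u$. Hence $\sup|V|=o_P(1)$, which proves (2).

**Step 3: limit laws.** The increments of $(S,S_{\rm f})$ tend to zero uniformly. By (S.1), their summed conditional covariance tends to
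$$\begin{pmatrix}\Gamma&\Gamma\\ \Gamma&I\end{pmatrix}.$$
The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives a joint normal limit with this covariance.

As $C$ was arbitrary, (2) holds uniformly on $\|u\|\le C_N$ for some $C_N\to\infty$. Completing the square shows that any maximizer on this ball satisfies $\hat u=\Gamma^{-1}S+o_P(1)$. This gives (3) for $h=0$, and (S.4) gives the claim about $\hat\Lambda$. For logistic regression, $\ell$ is strictly concave when $\hat\Lambda$ is positive definite, so this interior maximizer is the unique global one.

Applied with $\pi_i\equiv1$, (2) shows that the log-likelihood ratio of $\theta_h$ to $\theta^*$ is $h^TS_{\rm f}-\|h\|^2/2+o_P(1)$. The two laws are therefore contiguous. Le Cam's third lemma (van der Vaart, 1998, Example 6.7) gives $S\to\mathbb N(\Gamma h,\Gamma)$ under $\theta_h$, and (3) follows.

Finally, $dQ_h/dQ_0=e^{L(h)}$, so (2) says that the family $\{Q_h\}$ is locally asymptotically normal with information $\Gamma$. In such a family, the limit law of any regular estimator has $\mathbb N(0,\Gamma^{-1})$ as a convolution factor (Hájek, 1970). The third lemma gives $S\to\mathbb N(\Gamma h,\Gamma)$ under $Q_h$ as well, so $\hat\theta$ attains the bound. ∎

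## S.2 Proof of Corollary 1

The following lemma is also used for Theorem 4.

**Lemma 1.** *Let the $x_i$ be i.i.d. copies of $x$, with a law that may depend on $N$. Let $n=n_N\to\infty$, let $H=H_N$ be nonrandom and invertible, and write $E^*=(N/n)E$. Put $w=\sigma'\{g(x;\theta^*)\}$, $\zeta=H^T\dot g(x;\theta^*)$, and*
$$\chi(u)=\sqrt{\sigma'\{g(x;\theta)\}}\;H^T\dot g(x;\theta)\quad\text{at }\theta=\theta^*+n^{-1/2}Hu.$$
*Suppose that:*

1. *$E^*(w\zeta^{\otimes2})\to M$, a positive definite matrix;*
2. *$E^*\{w\|\zeta\|^21(\|\zeta\|>T_N)\}\to0$ whenever $T_N\to\infty$;*
3. *$E^*\sup_{\|u\|\le C}\|\chi(u)-\chi(0)\|^2\to0$ for every $C$.*

*Then, in probability, $H^TJH/n\to M$, Assumptions 1 and 2 hold, and (6) holds for every $R_N=o(n)$.*

*Proof.* Split $H^TJH/n=n^{-1}\sum_iw_i\zeta_i^{\otimes2}$ at $\|\zeta_i\|=n^{1/4}$. The upper part tends to zero in mean by condition 2. The lower part has mean tending to $M$ and variance $O(n^{-1/2})$. This proves the first claim.

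The matrix $B=n^{1/2}H^{-1}J^{-1/2}$ therefore satisfies $BB^T\to M^{-1}$. Since $z_i=n^{-1/2}B^T\zeta_i$ and $\psi_i(u)=n^{-1/2}B^T\chi_i(Bu)$, the other claims follow from conditions 2 and 3 by Markov's inequality. ∎

For the corollary, take $H=I$ and $n=Ne^{\alpha^*}$. For each $x$, $e^{-\alpha^*/2}\chi(u)\to e^{f/2}\dot g$ uniformly in bounded $u$. Condition (4) supplies a square integrable envelope, so Lemma 1 applies with $M=E(e^f\dot g^{\otimes2})$.

At almost every $x$, the share $(q+p/\pi_N)^{-1}\in(0,1]$ tends in probability to $(1+ce^f/\varphi)^{-1}>0$. Dominated convergence and the same truncation give $n^{-1}\sum_i\gamma_iw_i\dot g^{\otimes2}(x_i;\theta^*)\to\Lambda$. Thus (1) holds with $\Gamma=M^{-1/2}\Lambda M^{-1/2}$. Since $N_1/n\to Ee^f$ in probability, Theorem 1 gives the result. ∎

It remains to compare (4) with the conditions of WZW. Their variance formula requires $Ee^{f(x;\beta^*)}<\infty$, and their Assumption 1 bounds $\|\dot f\|$ and $\|e^f(1+f)\dot f\|$ by a square integrable $b(x)$. Treating $f\ge0$ and $f<0$ separately gives $e^f\|\dot f\|\le b$. Hence $e^f\|\dot f\|^2\le b^2$ and $e^{f(x;\beta)}\le e^{f(x;\beta^*)}+b\|\beta-\beta^*\|$, which imply (4).

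## S.3 Proof of Theorem 2

Theorem 1 gives (a)⇒(b), and the rule $\pi_i\equiv1$ gives (b)⇒(c). Under (d), Assumption 1 follows from $1(\|z_i\|>\epsilon)\le\|z_i\|^2/\epsilon^2$, and Assumption 2 follows from
$$\Delta_i\le\tfrac C2\|z_i\|^2\sup_{\|u\|\le C}\sqrt{w_i(u)}.$$
It remains to prove (c)⇒(d).

Let $F_N(u)=Ee^{u^TS_{\rm f}}$ for $u\in\mathbb C^d$. On $\mathbb R^d$, the function $\Phi_N=\log F_N$ is convex and nonnegative, and the full data log-likelihood ratio is $u^TS_{\rm f}-\Phi_N(u)$. Thus $\hat u=J^{1/2}(\hat\theta_{\rm f}-\theta^*)$ satisfies
$$S_{\rm f}=\nabla\Phi_N(\hat u),\qquad \Phi_N(\hat u)\le\hat u^TS_{\rm f}=O_P(1),\tag{S.5}$$
where we used (c) and $\operatorname{Var}(S_{\rm f})=I$.

**Step 1: local boundedness.** Given $C$, choose $d+1$ open balls such that the convex hull of any $d+1$ points, one from each, contains $\{\|u\|\le C\}$. By (c), $\hat u$ falls in each ball with probability bounded away from zero. By (S.5), there is then a constant $C'$ such that, for large $N$, each ball contains a point with $\Phi_N\le C'$. Convexity gives $\Phi_N\le C'$ on $\{\|u\|\le C\}$.

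Since $|F_N(u)|\le F_N(\operatorname{Re}u)$, the entire functions $F_N$ are locally uniformly bounded on $\mathbb C^d$.

**Step 2: identification of the limit.** By Montel's theorem, every subsequence has a further subsequence along which $F_N$ and its derivatives converge locally uniformly. The limit $F$ is at least one on $\mathbb R^d$. There put $\Phi=\log F$, and note that $\nabla\Phi(0)=0$.

Let $\eta$ be continuous with compact support, and set $\eta(\hat u)=0$ when the MLE does not exist. By (S.5),
$$E_{\theta_h}\eta(\hat u)=E_{\theta^*}\big[\eta(\hat u)\exp\{h^T\nabla\Phi_N(\hat u)-\Phi_N(h)\}\big].$$
Taking limits and using (c) gives, for $Z\sim\mathbb N(0,I)$,
$$E\eta(Z+h)=E\big[\eta(Z)\exp\{h^T\nabla\Phi(Z)-\Phi(h)\}\big].$$
Hence $h^T\nabla\Phi(u)-\Phi(h)=h^Tu-\|h\|^2/2$ for all $u$. Setting $u=0$ gives $\Phi(h)=\|h\|^2/2$. Therefore the whole sequence satisfies
$$F_N(u)\to e^{u^Tu/2}\quad\text{locally uniformly on }\mathbb C^d.\tag{S.6}$$

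**Step 3: the zeros of $F_N$.** Zero-free regions are a classical route to normal limits (see Lebowitz et al., 2016). We use the link in the other direction.

Fix a coordinate $j$ and $T>0$, and write $a_i=z_{ij}$. Call $i$ *central* if $|g_i+sa_i|\le3$ for some real $|s|\le T$. On the $j$th coordinate axis, $F_N$ equals
$$\prod_ie^{-sp_ia_i}(q_i+p_ie^{sa_i}).$$
If $a_i\ne0$, this vanishes at $s=(-g_i+\pi\sqrt{-1})/a_i$. For central $i$, that zero has modulus at most $T+7/|a_i|$. The limit in (S.6) has no zeros, so the largest $|a_i|$ over central $i$, denoted $\tau_N$, tends to zero.

For real $|s|\le T$ put $w_{is}=\sigma'(g_i+sa_i)$. By (S.6), the second and fourth derivatives of $\Phi_N$ along the axis satisfy
$$\sum_ia_i^2w_{is}\to1,\qquad\sum_ia_i^4w_{is}(1-6w_{is})\to0.$$
The sum of $a_i^4w_{is}$ over central $i$ is $O(\tau_N^2)$. Every other $i$ has $w_{is}\le e^{-3}$, so $1-6w_{is}\ge1/2$. Consequently $\sum_ia_i^4w_{is}\to0$ for each such $s$.

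For central $i$ we have $\sup_{|s|\le T}w_{is}\le e^{T\tau_N}w_i$. For the others, $g_i+sa_i$ keeps its sign, so the supremum is attained at $s=\pm T$. Thus
$$\sum_iz_{ij}^4\sup_{|s|\le T}\sigma'(g_i+sz_{ij})\to0 .$$
Each $i$ has a coordinate $j$ with $\|z_i\|\le\sqrt d\,|z_{ij}|$. Taking $T=C\sqrt d$ and summing over $j$ proves (d). ∎

## S.4 Proof of Theorem 3

The bounds below are pathwise or conditional on the features, so they also apply to random features. Since $\sum_iw_i\|z_i\|^2=d$, condition (6) gives $d\le\epsilon W/R_N+o(1)$ for every $\epsilon$. Hence $R_N=o(W)$. Taking $R_N=1$ shows that Assumption 1 alone gives $W\to\infty$.

Let $A=\sum_iq_i\pi_i$. Successive conditioning gives $E\exp\{tn_0-(e^t-1)A\}\le1$ for all real $t$. Markov's inequality, with small $t$ of both signs, yields
$$|n_0-A|\le\epsilon A+O_P(1)\quad\text{for every }\epsilon>0.\tag{S.7}$$

**Part (a).** Put $\bar\gamma=K/(1+K)$ and $\Psi(s)=s/\sqrt{1+s^2}$. On $[0,\infty)$ the function $\Psi$ is increasing, concave and 1-Lipschitz, with $\Psi(0)=0$. In particular $|\Psi(ts)-\Psi(s)|\le|t-1|\Psi(s)$ for $t\ge0$.

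Under (5), $\gamma_i=K\tilde p_i/(p_i+K\tilde p_i)$. Thus $\sqrt{\gamma_i}=\Psi(\sqrt{K\tilde p_i/p_i})$ and $\sqrt{\bar\gamma}=\Psi(\sqrt K)$. It follows that $|\gamma_i-\bar\gamma|\le2|\sqrt{\tilde p_i/p_i}-1|$, and so
$$\sum_iw_i(\gamma_i-\bar\gamma)^2\le4\mathcal E.$$
Splitting at $R_N\|z_i\|^2=\epsilon$ and applying the Cauchy–Schwarz inequality gives
$$\|\Gamma_N-\bar\gamma I\|\le(4d\epsilon\,\mathcal E/R_N)^{1/2}+\sum_iw_i\|z_i\|^21(R_N\|z_i\|^2>\epsilon).$$
As $\epsilon$ is arbitrary, $\Gamma_N\to\gamma I$ in probability, and Theorem 1 applies.

Next let $A^\circ=\sum_iKw_i/(1+Kp_i)\le KW$. Since $\sqrt{\pi_i}=\Psi(\sqrt{K\tilde p_i})$, the triangle inequality gives
$$|\sqrt A-\sqrt{A^\circ}|\le\sqrt{K\mathcal E}=o_P(\sqrt{KW}).$$
Together with (S.7), this proves the formula for $n_0$.

**Part (b).** The first coordinate of $\dot g$ is one. The $(1,1)$ entries of $J^{1/2}\Gamma_NJ^{1/2}$ and $J$ are therefore $\sum_i\gamma_iw_i$ and $W$, so $\sum_i\gamma_iw_i\ge\{\gamma-o_P(1)\}W$.

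The function $st/(s+t)$ is concave and homogeneous, hence superadditive. Thus
$$\sum_i\gamma_iw_i=\sum_i\frac{p_i\,q_i\pi_i}{p_i+q_i\pi_i}\le\frac{A\sum_ip_i}{A+\sum_ip_i}.$$
Solving for $A$, and using $W\le\sum_ip_i$, $\gamma<1$ and (S.7), proves the claim. ∎

## S.5 Proof of Theorem 4

**Bounded $\omega$.** We have $\Pr\{y\ne1(g>0)\}=E\min(p,q)\le2\omega/N$. So with probability at least $(1-2\omega/N)^N$, every label equals $1(g_i>0)$. Bounded $\omega$ excludes $\theta^*=0$ for large $N$, so all $g_i$ are nonzero almost surely. On this event, moving in the direction $\theta^*$ strictly increases the log-likelihood of each instance, with or without offsets. Hence there is no unique maximizer.

When $\omega\to\infty$, the bound $\operatorname{Var}(W)\le\omega$ gives $W/\omega\to1$. We now verify Lemma 1 in each case.

**Case (A).** Take $n=\omega$. Then $E^*(w\,\cdot)$ is expectation under the probability density proportional to $w\mu$. This density is log-concave because $\sigma'$ is. Choose $H$ so that $\zeta=(1,\bar x^T)^T$, where $\bar x$ is $x$ standardized to mean zero and identity covariance under this density. Condition 1 holds with $M=I$.

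A standardized log-concave vector in $\mathbb R^k$ satisfies $\Pr(\|\bar x\|>t\sqrt k)\le e^{1-t}$ for $t>1$ (Lovász and Vempala, 2007, Lemma 5.17). This gives condition 2. It also gives condition 3, because
$$\sup_{\|u\|\le C}\|\chi(u)-\chi(0)\|^2\le w\|\zeta\|^2\big(e^{C\|\zeta\|/\sqrt n}-1\big)^2.$$

**Case (B).** A fixed linear change of the features preserves (B), so assume $\beta^*=(1,0,\dots,0)^T$. Put $a=-\alpha^*$ and write $x=(a+g,\,av^T)^T$ with $v\in\mathbb R^{k-1}$. Take $n=Na^{-\nu-1}$, and choose $H$ so that $\zeta=(1,g,v^T)^T$. Then $E^*$ is integration over $(g,v)$ against
$$\mu_a(g,v)=a^{k+\nu}\mu(a+g,av),$$
which tends pointwise to $\mu_\infty(1,v)$.

If $C/\sqrt n\le1/2$, then for $\|u\|\le C$,
$$\sigma'(g+u^T\zeta/\sqrt n)\le\bar w:=\min\{1,e^{(1+\|v\|-|g|)/2}\}.$$
At $u=0$ this bound holds for every $n$. Also $\int\bar w\|\zeta\|^2dg\le c_1(1+\|v\|)^3$. We split the feature space into two regions.

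- On $\|x\|\ge a/4$, the tail condition gives $\mu_a\le c_2(1+\|v\|)^{-k-\nu}$ for large $a$. Since $\nu>2$, the function $\bar w\|\zeta\|^2(1+\|v\|)^{-k-\nu}$ is integrable.
- On $\|x\|<a/4$, we have $\bar w\|\zeta\|^2\le c_3a^2e^{-3a/8}$. The total mass of $E^*$ is $a^{\nu+1}$, so this region is negligible.

Dominated convergence now gives $\omega\sim c_\mu n$, where $c_\mu=\int\mu_\infty(1,v)\,dv$. When $n\to\infty$, it also gives conditions 1–3 with the positive definite matrix
$$M=\iint\sigma'(g)\,\zeta^{\otimes2}\mu_\infty(1,v)\,dg\,dv.$$

To compute $EN_1$, substitute $x=a(s,v^T)^T$ and use the same two regions. Since $\mu_\infty$ is homogeneous of degree $-k-\nu$,
$$a^\nu Ep\to\iint_{s>1}\mu_\infty(s,v)\,ds\,dv=c_\mu/\nu.$$
Hence $EN_1\sim c_\mu Na^{-\nu}/\nu$, and
$$\omega\sim\nu EN_1/a\asymp(EN_1)^{1+1/\nu}N^{-1/\nu}.$$
This proves the threshold. Above it, $N_1/EN_1\to1$ in probability.

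For fixed $K$, the variable $n^{-1}\sum_iKw_i/(1+Kp_i)$ has variance $O(1/n)$, and its mean tends to
$$c_\mu\int\frac{K\sigma'(g)}{1+K\sigma(g)}\,dg=c_\mu\log(1+K).$$
For $K=o(a)$ we have $KW=o_P(N_1)$. Theorem 3(a) now gives (i).

Under uniform sampling, the share $\rho/(p+q\rho)$ tends to zero at each $(g,v)$. By dominated convergence, $n^{-1}\sum_i\gamma_iw_i\|\zeta_i\|^2\to0$ in mean, which gives (ii).

For Remark 3, write $\hat\theta-\theta^*=H(b_0,b_1,b_2^T)^T$. With $B$ as in Lemma 1, $\sqrt n\,(b_0,b_1,b_2^T)^T=B\hat u$ tends in distribution to $\mathbb N(0,M^{-1}/\gamma)$. The three errors are $b_0-ab_1$, $b_1$ and $b_2/a$, and $n\asymp EN_1/a$. ∎

## S.6 Proof of Theorem 5

Put $\bar\gamma=K/(1+K)$ and $X=\sum_i(1+\|x_i\|^2)$. By Theorem 3(a), it suffices to show
$$\bar\gamma\,E\mathcal E\le eR,\qquad R:=\|\theta^*\|^2/N^2+d\log\{1+N^2X/(8d)\},\tag{S.8}$$
since $R=O(\log N)$. The statement about case (B) then follows from Theorem 4, because there $|\alpha^*|=O(N)$ and $X=O_P(N)$.

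Let $\Pi_0=\mathbb N(0,N^2I)$, let $\Pi_{i-1}$ be the distribution used before instance $i$, and put
$$Z_i=\int e^{\{\ell_i(\theta)-\ell_i(\theta^*)\}/2}\,d\Pi_0(\theta).$$
Write $r_{i\theta}=\sigma\{g(x_i;\theta)+l_i\}$ and
$$\varrho_i(\theta)=\sqrt{r_ir_{i\theta}}+\sqrt{(1-r_i)(1-r_{i\theta})}.$$
Then
$$E_{i-1}(Z_i/Z_{i-1})=1-m_i\int\{1-\varrho_i(\theta)\}\,d\Pi_{i-1}(\theta).\tag{S.9}$$

The affinity $\varrho_i(\theta)$ decreases as $g(x_i;\theta)$ moves away from $g_i$ in either direction. A halfspace containing the mean of a log-concave distribution has probability at least $1/e$ (Lovász and Vempala, 2007, Lemma 5.12). So the integral in (S.9) is at least
$$\{1-\varrho_i(\tilde\theta_i)\}/e\ \ge\ \{1-\varrho_i^2(\tilde\theta_i)\}/(2e).$$

Let $\tilde q_i=1-\tilde p_i$. Rule (5) gives $\pi_i/(\tilde p_i+\tilde q_i\pi_i)=\bar\gamma$, and direct calculation yields
$$m_i\{1-\varrho_i^2(\tilde\theta_i)\}=\bar\gamma\big(\sqrt{p_i\tilde q_i}-\sqrt{\tilde p_iq_i}\big)^2\ge\bar\gamma\big(\sqrt{p_i}-\sqrt{\tilde p_i}\big)^2.$$
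The last step is $|\sin(s-t)|\ge|\sin s-\sin t|$ for $s,t\in[0,\pi/2]$. Using $\log t\le t-1$ with (S.9) and summing over $i$ gives
$$E\log Z_N\le-\bar\gamma\,E\mathcal E/(2e).\tag{S.10}$$

For a lower bound, let $\Pi^*=\mathbb N(\theta^*,\tau^2I)$ with $\tau^{-2}=N^{-2}+X/(8d)$. Jensen's inequality gives
$$\log Z_N\ge\tfrac12\int\{\ell(\theta)-\ell(\theta^*)\}\,d\Pi^*-\mathrm{KL}(\Pi^*\|\Pi_0).$$
Expand $\ell$ at $\theta^*$. The linear term integrates to zero, and $\sigma'\le1/4$ bounds the remainder. Therefore
$$\log Z_N\ge-\frac{\tau^2X}{16}-\frac{\|\theta^*\|^2}{2N^2}-\frac d2\Big(\frac{\tau^2}{N^2}-1+\log\frac{N^2}{\tau^2}\Big)=-\frac R2 .$$
With (S.10), this proves (S.8). ∎
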